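# Sharp bounds on harmonic Ritz vectors of Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vecharynski's bound on the harmonic Ritz vectors of a Hermitian matrix is proportional to the condition number $\kappa$ of the shifted matrix. Under the same hypotheses we prove a bound that is never larger, and that is attained in examples where it is smaller by the factor $\sqrt\kappa$. We then consider a simple eigenvalue with no other eigenvalue between it and the shift. For this case we find the exact worst-case error of the leading harmonic Ritz vector, for every matrix, shift and subspace angle. In the same case, some harmonic Ritz vector satisfies a bound that needs no separation of the harmonic Ritz values. Its sharp constant depends on the subspace dimension and stays bounded as the shift tends to the eigenvalue.

## 1. Introduction

Projection methods approximate an eigenpair $(\lambda,x)$ of an $n$-by-$n$ Hermitian matrix $A$ from a trial subspace $\mathcal K$ of dimension $s$. The best accuracy available in $\mathcal K$ is
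$$\angle(x,\mathcal K)=\min_{0\ne y\in\mathcal K}\angle(x,y),$$
and an extraction method is judged by the factor that it loses relative to this angle. For the Rayleigh–Ritz procedure, this factor is estimated by Saad's bound [1, Theorem 4.6].

Interior eigenpairs are usually extracted by the *harmonic* Rayleigh–Ritz procedure [2]. Fix a real shift $\sigma$ outside the spectrum $\Lambda(A)$ and put $S=A-\sigma I$. A harmonic Ritz pair $(\theta,v)$ satisfies
$$Av-\theta v\perp S\mathcal K,\qquad 0\neq v\in\mathcal K. \tag{1}$$
If the columns of $K$ form a basis of $\mathcal K$, then $v=Kb$, where
$$K^*SKb=\tau K^*S^2Kb,\qquad \tau=1/(\theta-\sigma). \tag{2}$$
We admit $\tau=0$, which corresponds to $\theta=\infty$. Since (2) is a Hermitian definite problem, every harmonic Ritz vector belongs to a *harmonic basis* $v_1,\dots,v_s$ of $\mathcal K$, meaning a basis with
$$v_i^*S^2v_j=v_i^*Sv_j=0\quad(i\ne j),\qquad v_j^*Sv_j=\tau_j\|Sv_j\|^2. \tag{3}$$

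Let $P_{\mathcal Q}$ be the orthogonal projector onto $\mathcal Q=S\mathcal K$, and set
$$d=\lambda-\sigma,\qquad \delta_j=|\tau_j-1/d|,\qquad \gamma=\|P_{\mathcal Q}S^{-1}(I-P_{\mathcal Q})\|.$$
All norms are Euclidean or spectral, and we assume $s\ge2$. The harmonic counterpart of Saad's bound reads as follows.

**Theorem 1 (Vecharynski [3]).** *If $\delta=\min_{j\ge2}\delta_j>0$, then, with $\kappa(S)=\|S\|\|S^{-1}\|$,*
$$\sin\angle(x,v_1)\le\kappa(S)\sqrt{1+\frac{\gamma^2}{\delta^2}}\;\sin\angle(x,\mathcal K). \tag{4}$$

Wu [4] extended (4) to non-Hermitian matrices, with the same factor $\kappa(S)$. This factor is unbounded as $\sigma\to\lambda$, so the bound deteriorates as the shift improves. We obtain three stronger results.

First, Theorem 2 has the hypotheses of Theorem 1 and implies (4). Suppose that $A$ is fixed, $\sigma$ approaches an eigenvalue from inside a spectral gap, and the other harmonic Ritz values stay away from $\lambda$. Then the new constant is $O(\kappa(S)^{1/2})$, and this exponent is optimal.

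Second, suppose that $\lambda$ is simple and that no eigenvalue lies between $\sigma$ and $\lambda$. Theorem 3 gives the exact worst-case error of the leading harmonic Ritz vector, defined in Section 3, in terms of $\Lambda(A)$, $\sigma$ and $\angle(x,\mathcal K)$.

Third, under the same assumption, Theorem 4 gives a bound with a sharp constant for the best vector of any harmonic basis. In particular, if $\lambda$ is simple and is the eigenvalue nearest to $\sigma$, then
$$\min_j\tan\angle(x,v_j)\le\sqrt{3s}\;L\,\tan\angle(x,\mathcal K),\qquad L=\frac{\|A-\lambda I\|}{\min_{\mu\in\Lambda(A)\setminus\{\lambda\}}|\mu-\lambda|}. \tag{5}$$
This constant involves none of $\sigma$, $\gamma$ and $\delta$.

Section 2 proves the general bound, and Section 3 treats eigenvalues adjacent to the shift. Earlier work is compared in Section 4. Sections 5 and 6 deal with multiple eigenvalues and with preconditioners that commute with $A$.

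## 2. A bound for harmonic Ritz vectors

The proof of (4) passes from $\mathcal K$ to $S\mathcal K$ and back, and loses a factor each time. We stay in $\mathcal K$ and use the Hermitian matrix
$$M=(A-\sigma I)(A-\lambda I)=S^2-dS.$$
It annihilates every eigenvector associated with $\lambda$, and by (3),
$$v_i^*Mv_j=0\quad(i\neq j),\qquad v_j^*Mv_j=(1-d\tau_j)\|Sv_j\|^2. \tag{6}$$
The next two lemmas allow $p$ wanted vectors, which will be useful in Section 5.

**Lemma 1.** *Let $1\le p<s$, $\mathcal V=\operatorname{span}\{v_1,\dots,v_p\}$ and $W=[v_{p+1},\dots,v_s]$. Assume that $\delta_j>0$ for $j>p$, and put $\Pi=W(W^*MW)^{-1}W^*M$. Then every eigenvector $x$ associated with $\lambda$ satisfies*
$$\sin\angle(x,\mathcal V)\le\|\Pi\|\sin\angle(x,\mathcal K).$$

**Proof.** Since $|1-d\tau_j|=|d|\delta_j$, the matrix $W^*MW$ is nonsingular by (6). Thus $\Pi$ is a projector with $\Pi W=W$, $\Pi\mathcal V=\{0\}$ and $\Pi x=0$. Let $\|x\|=1$, and let $y$ be the orthogonal projection of $x$ onto $\mathcal K$. Then $(I-\Pi)y\in\mathcal V$ and
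$$x-(I-\Pi)y=(I-\Pi)(x-y).$$
It remains to use the identity $\|I-\Pi\|=\|\Pi\|$, valid for every projector other than $0$ and $I$ [5]. $\square$

Let $\alpha$ and $\beta$ be the algebraically smallest and largest eigenvalues of $S^{-1}$, and define
$$\chi(\tau)=(\alpha+\beta)\tau-\alpha\beta .$$
This is the chord of the parabola $\tau^2$ over $[\alpha,\beta]$, so
$$\tau^2\le\chi(\tau)\le\|S^{-1}\|^2\qquad(\alpha\le\tau\le\beta). \tag{7}$$
Each $\tau_j$ is a Rayleigh quotient of $S^{-1}$ and hence lies in $[\alpha,\beta]$.

**Lemma 2.** *In the setting of Lemma 1, $\|\Pi\|\le\min\{C_1,C_2\}$, where*
$$C_1=\|S\|\max_{j>p}\sqrt{\chi(\tau_j)\Big(1+\frac{\gamma^2}{\delta_j^2}\Big)},\qquad C_2=\frac{\|A-\lambda I\|}{|d|}\max_{j>p}\frac{\sqrt{\chi(\tau_j)}}{\delta_j}. \tag{8}$$

**Proof.** Scale the basis so that $\|Sv_j\|=1$. Put $Q=SW$, $D=\operatorname{diag}(\tau_{p+1},\dots,\tau_s)$ and $E=I-dD$. Then
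$$Q^*Q=I,\qquad Q^*S^{-1}Q=D,\qquad \Pi=WE^{-1}Q^*(A-\lambda I).$$
By (7), $S^{-2}\preceq\chi(S^{-1})$. As $\chi$ is affine, $W^*W=Q^*S^{-2}Q\preceq\chi(D)$. With the real diagonal matrix $F=\chi(D)^{1/2}E^{-1}$, it follows that
$$\|\Pi\|\le\|FQ^*(A-\lambda I)\|=\|(A-\lambda I)QF\|.$$
The right-hand side is at most $\|A-\lambda I\|\|F\|=C_2$.

Next, (3) gives $S^{-1}Q=QD+R$, where $R=(I-P_{\mathcal Q})S^{-1}Q$ satisfies $Q^*R=0$ and $\|R\|\le\gamma$. Therefore $(A-\lambda I)Q=S(QE-dR)$, and for every vector $b$,
$$\|(A-\lambda I)QFb\|^2\le\|S\|^2\big(\|EFb\|^2+d^2\gamma^2\|Fb\|^2\big)\le C_1^2\|b\|^2.\qquad\square$$

We can now improve Theorem 1.

**Theorem 2.** *Let $(\lambda,x)$ be any eigenpair of $A$, and assume that $\delta=\min_{j\ge2}\delta_j>0$. With $C_1$ and $C_2$ given by (8) for $p=1$,*
$$\sin\angle(x,v_1)\le\min\{C_1,C_2\}\,\sin\angle(x,\mathcal K). \tag{9}$$
*Moreover, $C_1\le\kappa(S)\sqrt{1+\gamma^2/\delta^2}$. For every $\kappa>1$ there is an example with $\kappa(S)=\kappa$ in which (9) is an equality and the right-hand side of (4) is $\sqrt\kappa$ times larger.*

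**Proof.** The bound follows from Lemmas 1 and 2, and the estimate of $C_1$ from (7).

For the example, take $A=\operatorname{diag}(1/\kappa,-1,1)$, $\sigma=0$ and $x=e_1$. Let $\mathcal K$ be spanned by $v_1=e_3$ and $v_2=e_1+\kappa^{-1/2}e_2$. These vectors form a harmonic basis with $\tau_2=0$, and
$$\|S\|=1,\qquad \chi(0)=\delta=\gamma^2=\kappa.$$
Hence $C_1=\sqrt{\kappa+1}$, while the constant in (4) is $\sqrt{\kappa(\kappa+1)}$. Finally, $\sin\angle(x,v_1)=1$ and $\sin\angle(x,\mathcal K)=1/\sqrt{\kappa+1}$. $\square$

The source of the gain is clearest when the separation is measured on the original scale.

**Corollary 1.** *Let $\lambda_-<\sigma<\lambda_+$, where $\lambda_\pm$ are consecutive eigenvalues of $A$, and let $\ell=\max|\lambda-\lambda_\pm|$. If $|\theta_j-\lambda|\ge\Delta>0$ for all $j\ge2$, then*
$$\sin\angle(x,v_1)\le\frac{\|A-\lambda I\|}{\sqrt{(\sigma-\lambda_-)(\lambda_+-\sigma)}}\Big(1+\frac{\ell}{\Delta}\Big)\sin\angle(x,\mathcal K).$$

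**Proof.** Here $\alpha=1/(\lambda_--\sigma)$ and $\beta=1/(\lambda_+-\sigma)$. With $\sigma'=\lambda_-+\lambda_+-\sigma$, substitution gives
$$\frac{\chi(\tau_j)}{d^2\delta_j^2}=\frac1{(\sigma-\lambda_-)(\lambda_+-\sigma)}\cdot\frac{(\theta_j-\sigma)(\theta_j-\sigma')}{(\theta_j-\lambda)^2},$$
where the last fraction is $1$ if $\theta_j=\infty$. Both $\sigma$ and $\sigma'$ are within distance $\ell$ of $\lambda$, so this fraction is at most $(1+\ell/\Delta)^2$. Now apply (9) with $C_2$. $\square$

Thus the *geometric mean* of the distances from $\sigma$ to its two neighbours takes the place of their minimum. For fixed $A$ and $\Delta$, the constant is $O(\kappa(S)^{1/2})$ as $\sigma\to\lambda_\pm$.

The exponent is optimal for every $A$ with $n\ge3$. Let $x_\pm$ be unit eigenvectors for $\lambda_\pm$, let $x=x_+$, and let $v_1$ be an eigenvector orthogonal to both. Take $v_2=x_++tx_-$ with $t^2=(\lambda_+-\sigma)/(\sigma-\lambda_-)$. Then $\theta_2=\infty$, and the ratio of the two sines is $\sqrt{(\lambda_+-\lambda_-)/(\lambda_+-\sigma)}$.

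## 3. Eigenvalues adjacent to the shift

In this section $\lambda$ is simple, $\|x\|=1$, and $(\mu_i,x_i)$, $1\le i<n$, are the remaining eigenpairs, with orthonormal $x_i$. Define
$$m_i=(\mu_i-\sigma)(\mu_i-\lambda),\qquad r_i=\frac1{d(\mu_i-\lambda)},\qquad c_{ij}=m_j(r_i-r_j)=\frac{(\mu_j-\sigma)(\mu_j-\mu_i)}{d(\mu_i-\lambda)}.$$
We call $\lambda$ *adjacent* to $\sigma$ if no eigenvalue lies strictly between them, that is, if all $m_i>0$. In that case we write
$$k=\frac{m_{\max}}{m_{\min}},\qquad r=\max_i r_i,\qquad c=\max_{i,j}c_{ij}\ge0.$$
A harmonic Ritz vector is *leading* if its value of $d\tau$ is the largest. If there are harmonic Ritz values on the same side of $\sigma$ as $\lambda$, a leading vector belongs to the nearest of them.

Let $\lambda$ be adjacent to $\sigma$, and put $N=S/d$. Then
$$Mx=0,\qquad Nx=x,\qquad Mx_i=m_ix_i,\qquad Nx_i=r_im_ix_i. \tag{10}$$
Write $t=\tan\angle(x,\mathcal K)$. If $t=0$, then (6) shows that every harmonic basis contains a multiple of $x$, and that this is the leading vector. We therefore assume $0<t<\infty$, so that $M$ is positive definite on $\mathcal K$.

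Since $S^2=M+d^2N$, the harmonic bases are exactly the bases that are orthogonal for both $M$ and $N$. The quotient
$$\rho(y)=\frac{y^*Ny}{y^*My}$$
satisfies $d^2\rho(v_j)=d\tau_j/(1-d\tau_j)$, which increases with $d\tau_j<1$. Hence the leading vectors are the maximizers of $\rho$ on $\mathcal K$.

We also scale the orthogonal projection of $x$ onto $\mathcal K$ to the form
$$y_*=x+f,\qquad f\perp x,\qquad\|f\|=t.$$

The following scalar identity yields both the upper bound and its extremal case.

**Lemma 3.** *Let $m,m'>0$ and $u,u'\in\mathbb R$. Put*
$$\xi=u+u'-1,\qquad g=\Big(1+\frac{m'}m\Big)u-\xi,\qquad g'=\Big(1+\frac m{m'}\Big)u'-\xi.$$
*If $g,g'>0$, then*
$$\big(\sqrt{m/m'}+\sqrt{m'/m}\big)^2uu'=\xi\big(\sqrt g+\sqrt{g'}\big)^2+\big(\xi-\sqrt{gg'}\big)^2. \tag{11}$$

**Proof.** Both sides equal $(g+\xi)(g'+\xi)$. $\square$

**Theorem 3.** *Let $\lambda$ be simple and adjacent to $\sigma$, let $2\le s\le n-1$, and let $0<t<\infty$.*

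*(i) If $\tan\angle(x,\mathcal K)=t$ and $ct^2<1$, then a leading harmonic Ritz vector $v$ satisfies*
$$\tan\angle(x,v)\le\Phi(t)\,t,\qquad \Phi(t)=\max_{i,j}\frac{\sqrt{m_i/m_j}+\sqrt{m_j/m_i}}{\sqrt{1-c_{ij}t^2}+\sqrt{1-c_{ji}t^2}}. \tag{12}$$

*(ii) If $ct^2<1$, equality holds in (12) for some $s$-dimensional $\mathcal K$ with $\tan\angle(x,\mathcal K)=t$.*

*(iii) If $ct^2\ge1$, some $s$-dimensional $\mathcal K$ with $\tan\angle(x,\mathcal K)=t$ has a leading harmonic Ritz vector orthogonal to $x$.*

**Proof.** (i) By (10),
$$y_*^*(N-rM)y_*=1-\sum_jm_j(r-r_j)|x_j^*f|^2\ge1-ct^2>0. \tag{13}$$
Hence $\zeta=\rho(v)\geq\rho(y_*)>r$. The matrix $G=\zeta M-N$ satisfies
$$Gv\perp\mathcal K,\qquad Gx=-x,\qquad Gx_l=q_lx_l,\quad q_l=m_l(\zeta-r_l)>0.$$
Since $v^*Gv=0$, the vector $v$ is not orthogonal to $x$. Scale it so that $v=x+z$ with $z\perp x$; then $\|z\|=\tan\angle(x,v)$. Testing $Gv$ against $v$ and $y_*$ gives
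$$z^*Gz=1,\qquad f^*Gz=1. \tag{14}$$
The second relation implies $\|Gz\|\ge1/t$.

Let $q_i$ and $q_j$ be the smallest and largest of the $q_l$. The matrix $(q_jI-G)(G-q_iI)$ is positive semidefinite on $x^\perp$, so
$$q_iq_j\|z\|^2\le(q_i+q_j)\,z^*Gz-\|Gz\|^2\le q_i+q_j-t^{-2}.$$
Apply Lemma 3 with
$$m=m_i,\qquad m'=m_j,\qquad u=t^2m_i(\zeta-r_i),\qquad u'=t^2m_j(\zeta-r_j). \tag{15}$$
The last inequality becomes $\|z\|^2\le t^2\xi/(uu')$. The parameter $\zeta$ cancels from $g$ and $g'$, leaving
$$g=1-c_{ij}t^2>0,\qquad g'=1-c_{ji}t^2>0.$$
Thus (11) gives $\xi/(uu')\le\Phi(t)^2$, which proves (12).

(ii) Taking $i=j$ in (12) shows that $\Phi(t)\ge1$. If $\Phi(t)=1$, every subspace with the prescribed angle gives equality, because $\angle(x,v)\ge\angle(x,\mathcal K)$.

Otherwise, let $i\ne j$ attain the maximum in (12), and regard $\zeta$ in (15) as a free parameter. Then $g,g'$ are constant and $\xi$ is a strictly increasing affine function of $\zeta$. Choose $\zeta$ so that $\xi=\sqrt{gg'}$. The definitions of $g$ and $g'$ show that $u,u'>0$, and (11) gives $\xi/(uu')=\Phi(t)^2>1$.

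Consequently $(u-1)(u'-1)=uu'-\xi<0$. There are therefore $w,w'>0$ with $w+w'=1$ and $wu+w'u'=1$. Put
$$z=t\sqrt{w/u}\;x_i+t\sqrt{w'/u'}\;x_j,\qquad v=x+z,\qquad G=\zeta M-N.$$
Then
$$z^*Gz=1,\qquad\|Gz\|=1/t,\qquad\|z\|^2=t^2\Big(\frac wu+\frac{w'}{u'}\Big)=\frac{t^2\xi}{uu'}=t^2\Phi(t)^2.$$
Let $\mathcal K_0$ be the orthogonal complement of $Gv=-x+Gz$ in $\operatorname{span}\{x,x_i,x_j\}$. It contains $v$, and $\tan\angle(x,\mathcal K_0)=1/\|Gz\|=t$.

Every $y\in\mathcal K_0$ is a multiple of $v$ plus a vector $h\in\mathcal K_0\cap\operatorname{span}\{x_i,x_j\}$, so $y^*Gy=h^*Gh\ge0$. Hence $\zeta=\rho(v)$ is the maximum of $\rho$ on $\mathcal K_0$, and (13) shows that $\zeta>r$.

Now enlarge $\mathcal K_0$ by $s-2$ of the eigenvectors $x_l$, $l\ne i,j$. The angle with $x$ is unchanged, and $G$ remains positive semidefinite on the enlarged subspace. So $v$ is still leading and attains (12).

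(iii) Choose $i,j$ with $c_{ij}=c>0$. Then $i\neq j$ and $r_i=r$. Let $\mathcal K$ be spanned by $x+tx_j$, $x_i$ and $s-2$ further eigenvectors $x_l$, $l\neq i,j$. These vectors form a harmonic basis, with
$$\rho(x+tx_j)=r_j+\frac1{m_jt^2}\le r_i=\rho(x_i),\qquad\rho(x_l)=r_l\le r_i.$$
Thus $x_i$ is leading. $\square$

At least one of $c_{ij}$ and $c_{ji}$ is nonpositive. Therefore
$$\Phi(t)\le\frac{\sqrt k+1/\sqrt k}{1+\sqrt{1-ct^2}},\qquad \lim_{t\to0}\Phi(t)=\frac{\sqrt k+1/\sqrt k}2. \tag{16}$$
Unlike $\kappa(S)$, the number $k$ stays bounded as $\sigma\to\lambda$; its limit is $L^2$, with $L$ as in (5). What shrinks is the range of admissible angles. Since $c=O(1/|d|)$, the condition $ct^2<1$ holds once $t$ is below a fixed multiple of $\sqrt{|\lambda-\sigma|}$.

Outside this range the leading vector may be useless. The next theorem shows that some other vector of the harmonic basis is then accurate.

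**Theorem 4.** *Let $\lambda$ be simple and adjacent to $\sigma$, and let $t=\tan\angle(x,\mathcal K)<\infty$. Every harmonic basis of $\mathcal K$ satisfies*
$$\min_j\tan\angle(x,v_j)\le\sqrt{1+(s-1)k}\;\,t. \tag{17}$$
*For every $s\ge2$ and $k>1$, equality holds in examples with arbitrarily small $t>0$.*

**Proof.** We may assume $t>0$. Scale the basis to be $M$-orthonormal, put $a_j=x^*v_j$, and expand $y_*=\sum_jb_jv_j$. Then
$$\sum_ja_jb_j=1,\qquad\|a\|\|b\|\ge1,\qquad\|b\|^2=f^*Mf\le m_{\max}t^2. \tag{18}$$
The vector $h_j=v_j-a_jy_*$ lies in $\mathcal K$ and is orthogonal to $x$. It is therefore orthogonal to the projection of $x$ onto $\mathcal K$, hence to $y_*$ and to $f$. From $v_j=a_jx+(a_jf+h_j)$ we obtain
$$\tan^2\angle(x,v_j)=t^2+\|h_j\|^2/|a_j|^2, \tag{19}$$
with the value $\infty$ if $a_j=0$.

The coordinate vector of $h_j$ in the harmonic basis is $e_j-a_jb$. By (18) and $s\ge2$,
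$$m_{\min}\sum_j\|h_j\|^2\le\sum_j\|e_j-a_jb\|^2=s-2+\|a\|^2\|b\|^2\le(s-1)\|a\|^2\|b\|^2.$$
So some $j$ with $a_j\ne0$ satisfies
$$\frac{\|h_j\|^2}{|a_j|^2}\le\frac{(s-1)\|b\|^2}{m_{\min}}\le(s-1)kt^2.$$
Together with (19), this proves (17).

For equality, let $\eta>0$ and define $\nu>1$ by $\nu(\nu+\eta)=k(1+\eta)$. Take the matrix $A=\operatorname{diag}(0,\nu,1,\dots,1)$ of order $s+1$, with $\lambda=0$, $\sigma=-\eta$, and
$$\mathcal K=\operatorname{span}\{e_1+te_2,e_3,\dots,e_{s+1}\},\qquad t^2=\frac{\eta}{(\nu+\eta)(\nu-1)}.$$
The spanning vectors are orthogonal for $M$ and $N$, and each has $\rho=1/\eta$. Hence every $M$-orthogonal basis of $\mathcal K$ is harmonic.

Normalize the spanning vectors in the $M$-norm and multiply them by a real orthogonal matrix whose first row has all entries $1/\sqrt s$. Every vector of the resulting basis has
$$|a_j|^2=\frac1{s\,m_{\max}t^2},\qquad\|h_j\|^2=\frac{1-1/s}{m_{\min}}.$$
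By (19), equality holds in (17). Finally, $t\to0$ as $\eta\to0$. $\square$

The multiple harmonic Ritz value in this example is not essential. Let $Q$ have the columns $Sv_j/\|Sv_j\|$, and put $B=S^{-1}+\varepsilon Q\operatorname{diag}(1,\dots,s)Q^*$. For small $\varepsilon>0$, the columns of $BQ$ form a harmonic basis for the matrix $\sigma I+B^{-1}$, with distinct values $\tau_j+j\varepsilon$. Both sides of (17) tend to those of the example as $\varepsilon\to0$.

To deduce (5), let $\lambda$ be nearest to $\sigma$, which implies adjacency. For all $i,j$,
$$|\mu_i-\sigma|\ge\max\{|d|,\tfrac12|\mu_i-\lambda|\},\qquad|\mu_j-\sigma|\le\|A-\lambda I\|+|d|.$$
Hence $k\le L(2L+1)\le3L^2$, and (5) follows from (17).

An accurate vector can also be identified without knowing $x$ or $\lambda$.

**Corollary 2.** *Let $\lambda$ be simple with $|d|<d_2=\min_i|\mu_i-\sigma|$, and let $t<\infty$. If $v$ minimizes $\|Sv_j\|/\|v_j\|$ over a harmonic basis, then*
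$$\sin\angle(x,v)\le\sqrt{\frac{s\,m_{\max}}{d_2(d_2-|d|)}}\;\,t.$$
*The constant tends to $\sqrt s\,L$ as $\sigma\to\lambda$.*

**Proof.** The case $t=0$ is immediate. For $t>0$, (18) gives an index $j$ with $|a_j|^2\ge1/(s\,m_{\max}t^2)$. For this index, $v_j^*Mv_j\le s\,m_{\max}t^2\|v_j\|^2$.

The matrix $H=S^2-d^2I$ annihilates $x$. Its other eigenvalues are $m_i\big(1+d/(\mu_i-\sigma)\big)$, and they lie between $d_2^2-d^2$ and $(1+|d|/d_2)m_i$. Therefore
$$(d_2^2-d^2)\sin^2\angle(x,v)\le\frac{v^*Hv}{\|v\|^2}\le\frac{v_j^*Hv_j}{\|v_j\|^2}\le\Big(1+\frac{|d|}{d_2}\Big)s\,m_{\max}t^2.\qquad\square$$

For a shift inside the spectral interval, adjacency is also necessary for a bound like (17).

**Proposition 1.** *Let $\sigma$ lie between the extreme eigenvalues of $A$, and let $\lambda$ be simple and not adjacent to $\sigma$. There are two-dimensional subspaces $\mathcal K_t$ with $\tan\angle(x,\mathcal K_t)=t$ such that, as $t\to0$, the angles between $x$ and both harmonic Ritz vectors tend to a limit of at least $\pi/4$.*

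**Proof.** The $m_i$ take both signs, so there is a unit vector $w\perp x$ with $w^*Mw=0$ and $Mw\ne0$. Let $\mathcal K_t$ be the range of $K=[\,x+tMw/\|Mw\|,\;w\,]$. The columns are orthogonal, so the angle is as stated.

Problem (2) has the same eigenvectors as the pencil $(t^{-1}K^*MK,\,K^*S^2K)$. As $t\to0$, this pencil tends to
$$\left(\|Mw\|\begin{pmatrix}0&1\\1&0\end{pmatrix},\;\begin{pmatrix}d^2&0\\0&\|Sw\|^2\end{pmatrix}\right),$$
whose eigenvalues are distinct. The harmonic Ritz vectors thus converge in direction to $x/|d|\pm w/\|Sw\|$. Since $\|Sw\|^2=d\,w^*Sw\le|d|\|Sw\|$, the tangent of the limiting angle is $|d|/\|Sw\|\ge1$. $\square$

## 4. Related work

The bounds of Chen and Jia [6] and Jia [7] apply to general matrices. They contain $\|(K^*SK)^{-1}\|$ for an orthonormal basis $K$, and a separation of harmonic Ritz values. Vecharynski [3] and Wu [4] removed the first quantity at the price of $\kappa(S)$. Wu's convergence condition is $\kappa(S)\sin\angle(x,\mathcal K)\ll1$, again together with separation.

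For a fixed Hermitian matrix and a fixed separation $\Delta$, Corollary 1 weakens this condition to $\kappa(S)^{1/2}\sin\angle(x,\mathcal K)\ll1$. For a simple eigenvalue nearest to the shift, (5) needs neither condition. This is consistent with Jia's observation [7] that the harmonic Ritz *values* can miss an eigenvalue very close to $\sigma$. Theorems 3 and 4 use different data from (4), so we do not claim that they are smaller for each individual subspace.

The model for Theorem 3 is the sharp bound of Sleijpen, van den Eshof and Smit [8] for an extreme eigenvector in the standard Rayleigh–Ritz procedure. That problem corresponds to the limit $\sigma\to\pm\infty$, and the idea of locating the worst case in a three-dimensional invariant subspace comes from their work. Applied to $S^{-1}$ and $S\mathcal K$, their result relates $\angle(x,Sv)$ to $\angle(x,S\mathcal K)$. Theorem 3 is exact for the original angles.

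Sleijpen and van den Eshof [9] studied harmonic extraction for symmetric matrices, including a priori estimates, the comparison with refined extraction, and the selection of a vector. We claim no priority for the limiting cases $t\to0$ and $\sigma=\lambda$, or for the selection rule in Corollary 2. To our knowledge, the bound (9), the exact formula (12) and the sharp uniform bound (17) are new.

Refined Ritz vectors [10] and Shao's randomized procedure [11] avoid separation assumptions by changing the extraction. Theorem 4 concerns the unmodified harmonic procedure.

Among our tools, the use of $\|I-\Pi\|=\|\Pi\|$ in Galerkin estimates follows Xu and Zikatanov [12]. The quadratic matrix inequalities in Lemma 2 and Theorem 3 are the usual device behind the Kantorovich inequality.

## 5. Extension to eigenspaces

Now let $\mathcal X$ be the eigenspace of a possibly multiple eigenvalue $\lambda$. The extension of (4) in [3] controls the smallest angle between $\mathcal X$ and a span of harmonic Ritz vectors, with $\gamma$ measured in the Frobenius norm. We can keep the spectral norm and control every direction in $\mathcal X$. Below, $m_i$, $r_i$, $c$ and $\Phi$ are formed from the eigenvalues different from $\lambda$.

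**Theorem 5.** *(i) If $1\le p<s$ and $\delta_j>0$ for $j>p$, then $\mathcal V=\operatorname{span}\{v_1,\dots,v_p\}$ satisfies*
$$\sin\angle(x,\mathcal V)\le\min\{C_1,C_2\}\sin\angle(x,\mathcal K)\qquad\text{for all }0\ne x\in\mathcal X.$$

*(ii) Let $\lambda$ be adjacent to $\sigma$, let $p=\dim\mathcal X$, and let $t=\max_{0\neq x\in\mathcal X}\tan\angle(x,\mathcal K)$ satisfy $0<t<\infty$ and $ct^2<1$. Then each of the $p$ vectors $v$ of a harmonic basis with the largest values of $d\tau_j$ satisfies $\tan\angle(v,\mathcal X)\le\Phi(t)\,t$.*

**Proof.** Part (i) is Lemmas 1 and 2.

For (ii), let $\mathcal Y$ be the orthogonal projection of $\mathcal X$ onto $\mathcal K$. It has dimension $p$, and each of its nonzero vectors makes an angle of at most $\arctan t$ with $\mathcal X$. Hence every $x\in\mathcal X$ determines a unique $x+f\in\mathcal Y$ with $f\perp\mathcal X$, and $\|f\|\le t\|x\|$. As in (13), $N-rM$ is positive definite on $\mathcal Y$.

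In a harmonic basis with $\|Sv_j\|=1$, the form $N-rM$ is diagonal, with entries $(d^{-2}+r)\,d\tau_j-r$. At least $p$ of these are positive. They increase with $d\tau_j$, because $d^{-2}+r_i=(\mu_i-\sigma)^2/(d^2m_i)>0$. So each of the selected vectors satisfies $v^*(N-rM)v>0$.

If $v^*Mv=0$, then $v\in\mathcal X$. Otherwise $\zeta=\rho(v)>r$. The matrix $G=\zeta M-N$ then equals $-I$ on $\mathcal X$, is positive definite on $\mathcal X^\perp$, and satisfies $Gv\perp\mathcal K$. Scale $v=x+z$ with a unit $x\in\mathcal X$ and $z\perp\mathcal X$. Testing $Gv$ against $v$ and $x+f\in\mathcal Y$ gives (14) with $\|f\|\le t$. The rest of the proof of Theorem 3(i) applies unchanged. $\square$

## 6. Bounds for $T$-harmonic Ritz vectors

The $T$-harmonic procedure of Vecharynski and Knyazev [13] imposes (1) in the inner product of a Hermitian positive definite preconditioner $T$. As in [3], we treat only the case $TA=AT$. Problem (2) then becomes
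$$K^*TSKb=\tau K^*TS^2Kb,$$
and $T$-harmonic bases and leading vectors are defined accordingly. For simple $\lambda$, choose the eigenvectors so that $Tx=\omega_0x$ and $Tx_i=\omega_ix_i$.

**Theorem 6.** *Let $TA=AT$, and let $\lambda$ be simple and adjacent to $\sigma$. All three parts of Theorem 3, and the bounds (16) and (17), hold for $T$-harmonic Ritz vectors after the substitutions*
$$m_i\to\frac{\omega_i}{\omega_0}\,m_i,\qquad c_{ij}\to\frac{\omega_j}{\omega_0}\,c_{ij},$$
*with $k$, $c$ and $\Phi$ recomputed from these values.*

**Proof.** The Hermitian matrices $M_T=TM/\omega_0$ and $N_T=TN/\omega_0$ satisfy (10) with the new $m_i$ and the same $r_i$. Also $TS^2/\omega_0=M_T+d^2N_T$. Hence the $T$-harmonic bases are the bases orthogonal for both $M_T$ and $N_T$, and for $t>0$ the leading vectors maximize $y^*N_Ty/y^*M_Ty$. The proofs of the stated results use no other properties of $M$ and $N$. $\square$

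For the absolute value preconditioner $T=|S|^{-1}$, the bound in [3] retains the factor $\kappa(S)^{1/2}$. In Theorem 6 we have instead
$$m_i=|d|\,|\mu_i-\lambda|,\qquad k=L,\qquad c_{ij}=\operatorname{sign}\big(d(\mu_j-\lambda)\big)\,\frac{\mu_j-\mu_i}{\mu_i-\lambda},\qquad c\le1+L.$$
The exact worst-case error therefore depends on $\sigma$ only through the side of $\lambda$ on which it lies. In particular, if $(1+L)t^2<1$, the leading vector satisfies
$$\tan\angle(x,v)\le\big(\sqrt L+1/\sqrt L\big)\tan\angle(x,\mathcal K)$$
for every shift to which $\lambda$ is adjacent.

Theorem 6 also ranks the ideal preconditioners proposed in [3] by their worst-case extraction error at small angles. By (16), the exact constant as $t\to0$ is $\tfrac12(\sqrt k+1/\sqrt k)$. As $\sigma\to\lambda$, the number $k$ tends to $L^2$ for $T=I$, to $L$ for $T=|S|^{-1}$, and to $1$ for $T=S^{-2}$.
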